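# One Partition for All Colorings: A Deterministic Color-blind (2.9 + ε)-Approximation for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into clusters that are as close as possible to monochromatic cliques. Klodt et al. [KDD 2021] proved that the partition can be chosen without reading the colors: for each *fixed* coloring, the randomized Pivot algorithm is a 3-approximation *in expectation*.

We remove the randomness from this theorem and lower its ratio. For every fixed ε > 0, a deterministic polynomial time algorithm computes from the uncolored graph one partition that is a (2.9 + ε)-approximation for *all* colorings simultaneously, when each cluster receives its most frequent color. The coloring may therefore be chosen after the partition is known, and edges may carry several labels. Without a limit on the running time, the best ratio of this kind lies between 2 and 5/2.

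Unlike Pivot, the algorithm does not run in linear time. It does not improve the ratio available to algorithms that read the colors.

**Keywords:** correlation clustering, edge-labeled graphs, approximation, derandomization

## 1 INTRODUCTION

Correlation Clustering (CC) [6] groups objects using only the information of which pairs are similar. Its chromatic version, due to Bonchi et al. [7], also records *in which way* two objects are similar. Each edge has a color, each cluster receives a color, and an edge is satisfied only inside a cluster of its own color.

Klodt et al. [15] showed that the uncolored graph already carries much of the information needed for this task. They run Pivot [2] on it and consult the colors only to label the finished clusters. For each coloring, the average run is a 3-approximation. Their theorem allows the good runs to differ from one coloring to the next.

We ask whether a *single* partition is good for every coloring. Such a partition can be computed once, even if the categories on the edges are hidden, change over time, or are chosen in response to the clustering. We show that one exists with a ratio below 3 and can be found in polynomial time.

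### 1.1 Problem Statement

Let $G=(V,E)$ be a graph on $n$ vertices, let $\bar E$ be its set of non-edges, and let $col\colon E\to L$ be a coloring. For a partition $P$ of $V$, let $\mathrm{cut}(P)$ be the set of edges between clusters and $\mathrm{non}(P)$ the set of non-edges inside clusters.

A solution of CCC is a partition together with one color per cluster. Its *disagreements* are the pairs in $\mathrm{cut}(P)\cup\mathrm{non}(P)$ and the edges that lie inside a cluster of a different color. Given $P$, it is optimal to assign each cluster the most frequent color among its edges. We write $d(col,P)$ for the resulting number of disagreements, and $d^*(col)=\min_P d(col,P)$.

An algorithm is *color-blind* if it chooses its partition without reading $col$. We call $P$ *$\alpha$-universal* if

$$d(col,P)\le\alpha\cdot d^*(col)\qquad\text{for every set } L \text{ and every } col\colon E\to L .$$

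A deterministic color-blind algorithm is an $\alpha$-approximation exactly if it always outputs an $\alpha$-universal partition.

### 1.2 Our Results

The main result is a deterministic polynomial time algorithm that finds a $(2.9+\varepsilon)$-universal partition, for any fixed $\varepsilon>0$ (Theorem 2.1). We know of no earlier deterministic color-blind algorithm with ratio 3 or less.

Solving CC well on the uncolored graph is not sufficient. Even an optimal CC solution can have ratio $3-o(1)$ (Section 4), because the best solution for a coloring may cut edges that the CC solution keeps. We therefore charge the algorithm a penalty for keeping doubtful edges. A fractional solution decides which edges are doubtful, and it is in turn nearly optimal for weights defined by these penalties.

We also show that every graph has a $5/2$-universal partition, and that no constant below 2 is possible (Theorems 4.1 and 4.2). Both upper bounds hold in the multi-label model of [15] (Theorem 5.1). None of the proofs is computer-assisted.

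### 1.3 Related Work

Bansal et al. [6] gave the first constant ratio for CC, and Ailon et al. [2] introduced Pivot. Cohen-Addad et al. [10] reached about 1.847 by local search with reweighted edges. Cao et al. [8] introduced the cluster LP and obtained $1.485+\varepsilon$. García-Soriano and Schohn [13] improved this to a deterministic $1.3865+\varepsilon$, and Azizeddin and Kipouridis [5] to a randomized ratio slightly below $4/3$. Inserting the algorithm of [13] into our Lemma 2.2 gives a universal ratio of about 3.58.

For CCC with access to the colors, the ratio 4 of Anava et al. [3] was lowered to 2.5 by Xiu et al. [17] and to 2.15 by Fan et al. [11]. Chromatic cluster LPs give $2+\varepsilon$ (Abbasi et al. [1]) and $18/11+\varepsilon$ (Lee et al. [16]). In these LP-based algorithms the partition depends on the coloring. The closest work to ours is that of Klodt et al. [15], from which we take the idea of labeling blind clusters with colors of an optimum.

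Our rounding is built from known tools. Sampling clusters from an LP and accounting by pair budgets come from [8, 9]. Stopping the sampling early and finishing by pivoting with a shared threshold are ideas of [5]. Bounding a pivot step by a variance follows [8, 13], and our LP solver follows the dual separation approach of [13]. What we add is the reduction from universality to a penalized objective, the self-consistent choice of penalties, and a pivot rule for this objective that can be analyzed one pair at a time.

## 2 DETERMINISTIC (2.9 + ε)-APPROXIMATION

A *fractional cover* assigns weights $z_S\ge0$ to nonempty sets $S\subseteq V$ such that $\sum_{S\ni v}z_S=1$ for each vertex $v$. These are the solutions of the cluster LP [8], and we store them by their nonzero entries. Put

$$y_{uv}=\sum_{S\supseteq\{u,v\}}z_S,\qquad x_{uv}=1-y_{uv},$$

so that $y_{uu}=1$. For edge weights $w\colon E\to[1.4,2.9]$, define

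$$w(z)=\sum_{e\in E}w_ex_e+2.9\sum_{e\in\bar E}y_e,\qquad w(P)=\sum_{e\in\mathrm{cut}(P)}w_e+2.9\,|\mathrm{non}(P)|,$$

and let $w^*=\min_P w(P)$. For fixed $\delta\in(0,1)$, the procedure $\mathrm{Solve}(w,\delta)$ of Appendix A returns a cover $z'$ with $w(z')\le(1+\delta)w^*+\delta$.

A cover $z$ *induces* a penalty and a weight on every edge:

$$\xi_e=\xi(x_e),\qquad w_e=1.4+\xi_e,\qquad\text{where}\quad \xi(x)=\begin{cases}0,&x\le0.47,\\ 300(x-0.47),&0.47\le x\le0.475,\\ 1.5,&x\ge0.475.\end{cases}$$

The *penalized cost* of a partition is

$$F(P)=|\mathrm{cut}(P)|+\sum_{e\in E\setminus\mathrm{cut}(P)}\xi_e+1.5\,|\mathrm{non}(P)|.$$

**Algorithm 1: Universal Partition**

*Data:* An uncolored graph $G$ and a rational $\delta\in(0,1)$.
*Result:* A partition of $V$.

1. If $G$ is a disjoint union of cliques, return these cliques.
2. Let $z$ be the cover by singletons, and let $\gamma=\delta/(300n^2)$.
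3. Let $w$ be the weights induced by $z$, and let $z'=\mathrm{Solve}(w,\delta)$.
4. If $w(z)>w(z')+\delta$, set $z\leftarrow(1-\gamma)z+\gamma z'$ and go to line 3.
5. Round $z$ by Theorem 3.1 and return the resulting partition.

**Theorem 2.1.** *For every fixed $\varepsilon>0$, Algorithm 1 with a fixed $\delta\le\varepsilon/6$ runs in deterministic polynomial time and returns a $(2.9+\varepsilon)$-universal partition.*

*Proof.* Consider any coloring $col$ and an optimal solution for it. Let $P^*$ be its partition and $K^*$ the number of its edges that lie inside a cluster of the wrong color. Thus

$$d^*:=d^*(col)=|\mathrm{cut}(P^*)|+|\mathrm{non}(P^*)|+K^*.$$

The first step eliminates the colors.

**Lemma 2.2.** *Every partition $P$ satisfies*

$$d(col,P)\le|\mathrm{cut}(P)|+1.5\,|\mathrm{non}(P)|+1.5\,|\mathrm{cut}(P^*)\setminus\mathrm{cut}(P)|+K^*.$$

*Proof.* The partition $P^*$ splits a cluster $C\in P$ into parts of sizes $n_1\ge n_2\ge\dots$. Give $C$ the color that the optimum uses on the largest part. A wrongly colored edge of $C$ is then of one of three types.

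1. It lies in the largest part. Then it is counted in $K^*$.
2. It joins two parts. Then it belongs to $\mathrm{cut}(P^*)\setminus\mathrm{cut}(P)$.
3. It lies in one of the other parts.

There are at most $\sum_{i\ge2}\binom{n_i}{2}\le\frac12\sum_{i\ge2}n_1n_i$ edges of the third type. This is at most half the number of pairs of $C$ that $P^*$ separates. Each such pair belongs to $\mathrm{cut}(P^*)\setminus\mathrm{cut}(P)$ or to $\mathrm{non}(P)$. Summing over $C$ and adding $|\mathrm{cut}(P)|+|\mathrm{non}(P)|$ gives the bound. The most frequent colors do at least as well as the colors used here. □

If the algorithm stops in line 1, the lemma gives $d(col,P)\le1.5\,d^*$. Otherwise every partition has a disagreement, so $d^*\ge1$. In that case the loop finds a cover that is nearly optimal for its own weights.

**Lemma 2.3.** *Lines 3 and 4 take polynomial time in total. The final cover $z$ and the weights $w$ that it induces satisfy $w(z)\le(1+\delta)w^*+2\delta$.*

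*Proof.* The inequality follows from the stopping condition and the guarantee of Solve.

The loop performs Frank–Wolfe steps [12] on the potential

$$\Psi(z)=\sum_{e\in E}\int_0^{x_e}\bigl(1.4+\xi(t)\bigr)\,dt+2.9\sum_{e\in\bar E}y_e\ \in[0,3n^2].$$

The function $\xi$ is 300-Lipschitz, and a step changes each $x_e$ by at most $\gamma$. Hence a step changes $\Psi$ by at most

$$\gamma\bigl(w(z')-w(z)\bigr)+150\gamma^2n^2\le-\gamma\delta/2 .$$

So there are $O(n^4/\delta^2)$ steps. The encoding length of each $z'$ is polynomial in $n$ alone (Lemma A.1). The support and the common denominator of $z$ therefore keep polynomial encoding length. □

By Theorem 3.1 below, the returned partition has $F(P)\le w(z)+\delta$. Since $w^*\le w(P^*)\le2.9\,d^*$ and $d^*\ge1$, we obtain

$$F(P)\le w(P^*)+2.9\,\delta d^*+3\delta\le w(P^*)+6\delta d^*.$$

For each edge of $\mathrm{cut}(P^*)\setminus\mathrm{cut}(P)$, split the coefficient 1.5 in Lemma 2.2 into the nonnegative parts $\xi_e$ and $1.5-\xi_e$. The first part is contained in $F(P)$. Therefore

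$$\begin{aligned}d(col,P)&\le F(P)+\sum_{e\in\mathrm{cut}(P^*)}(1.5-\xi_e)+K^*\\ &\le2.9\,|\mathrm{cut}(P^*)|+2.9\,|\mathrm{non}(P^*)|+K^*+6\delta d^*\\ &\le(2.9+\varepsilon)\,d^*.\end{aligned}$$

The partition $P$ does not depend on $col$, so it is $(2.9+\varepsilon)$-universal. □

## 3 ROUNDING WITH PENALTIES

The rounding repeatedly removes a cluster $C$ from the set $W$ of unclustered vertices. This *decides* every pair in $W$ that meets $C$. The *cost* of a decided pair is its contribution to $F$. An edge costs $\xi_e$ if it lies inside $C$ and 1 otherwise. A non-edge costs 1.5 if it lies inside $C$ and 0 otherwise.

We use the function $\mu\colon[0,1]\to[0,1]$ given by

$$\mu(t)=\begin{cases}0,&t\le3/8,\\ t(8t-3),&3/8\le t\le1/2,\\ 1-\mu(1-t),&t>1/2.\end{cases}$$

It is 5-Lipschitz and satisfies $\mu(t)+\mu(1-t)=1$. Each pair receives the *budget*

$$b_e=\begin{cases}\xi_e+2\mu(x_e),&e\in E,\\ 3.5\min\{1,5y_e\},&e\in\bar E.\end{cases}$$

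**Theorem 3.1.** *Let $z$ be a rational fractional cover, let $\xi_e$ and $w_e$ be induced by $z$, and fix $\delta\in(0,1)$. A partition $P$ with $F(P)\le w(z)+\delta$ can be computed deterministically in time polynomial in $n$ and the encoding length of $z$.*

*Proof.* We first show that the budgets suffice to cluster any set $W\subseteq V$.

For a pivot $u\in W$, draw a set $S\ni u$ with probability $z_S$. Independently draw $\tau$ uniformly from $[0,1/8]$, and let

$$C_u=\{v\in W: y_{uv}>\tfrac12+\tau\}\ \cup\ \{v\in W\cap S: y_{uv}\ge\tfrac12-\tau\}.$$

Then $u\in C_u$. Since $\Pr[v\in S]=y_{uv}$, we have $\Pr[v\in C_u]=\mu(y_{uv})$.

For a pair $e=vv'$ in $W$, which may contain $u$, let $I_{u,e}$ be the probability that $C_u$ contains both vertices. Let $X_{u,e}$ be the probability that it contains exactly one. Thus

$$2I_{u,e}+X_{u,e}=\mu(y_{uv})+\mu(y_{uv'}).\tag{1}$$

**Lemma 3.2.** $I_{u,e}\le\min\{1,5y_e\}\cdot(I_{u,e}+X_{u,e})$.

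*Proof.* Write $I,X,y$ for $I_{u,e},X_{u,e},y_e$. We may assume $y\le1/5$. Let $t=\Pr[v,v'\in S]\le y$ and $\sigma=y_{uv}+y_{uv'}-1$. Call a vertex *high* if its $y$-value to $u$ exceeds $\frac12+\tau$, and *low* if that value is below $\frac12-\tau$.

- **Case $\sigma<0$.** If one of $v,v'$ is high, the other is low. So both can enter $C_u$ only for values of $\tau$ at which neither is high or low. Given such a $\tau$, both enter with probability $t$, and at least one enters with probability at least $3/8$. Hence $I\le\frac83\,y\,(I+X)$.

- **Case $\sigma\ge0$.** If one of $v,v'$ is low, the other is high. So $C_u$ misses both only if $S$ does, and $m:=1-I-X\le t-\sigma\le y-\sigma$. By (1) and the properties of $\mu$,
$$I-m=2I+X-1=\mu(y_{uv})-\mu(1-y_{uv'})\le5\sigma\le5(y-m).$$
Hence $I\le5y-4m\le5y(1-m)=5y(I+X)$. □

**Lemma 3.3.** *For every nonempty $W$, one can find in polynomial time a nonempty $C\subseteq W$ such that the total cost of the pairs decided by $C$ is at most their total budget.*

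*Proof.* Let $\Delta_{u,e}$ be the expectation of the budget minus the cost of $e$ when $C_u$ is removed, counted as 0 if $e$ stays undecided. We claim that

$$\Delta_{u,e}\ge2I_{u,e}-\mu(y_e)\,(2I_{u,e}+X_{u,e}).\tag{2}$$

- If $e$ is an edge, the left side is $(\xi_e+2\mu(x_e))(I+X)-\xi_eI-X$. As $\mu(y_e)=1-\mu(x_e)$, it exceeds the right side by $(\xi_e+\mu(x_e))X\ge0$.
- If $e$ is a non-edge, Lemma 3.2 shows that the left side is at least $3.5I-1.5I=2I$.

Put $M_u=\sum_{v\in W}\mu(y_{uv})=\mathrm E|C_u|$. Summing over all $u\in W$ and all pairs $e$ in $W$ gives

$$\sum_{u,e}2I_{u,e}=\sum_u\mathrm E\bigl[|C_u|^2\bigr]-\sum_uM_u .$$

By (1) and the symmetry of $y$,

$$\sum_{u,e}\mu(y_e)(2I_{u,e}+X_{u,e})=\sum_{v}M_v\sum_{v'\ne v}\mu(y_{vv'})=\sum_vM_v(M_v-1).$$

Thus (2) yields $\sum_{u,e}\Delta_{u,e}\ge\sum_u\mathrm{Var}\,|C_u|\ge0$. So some outcome of some $C_u$ has the required property. For each $u$ and each $S$ in the support, only $O(n)$ sets arise as $\tau$ varies, and we can try them all. □

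Repeated use of Lemma 3.3 clusters $W$ at cost at most $\sum_{e\subseteq W}b_e$. These budgets can exceed the terms of $w(z)$, so we begin with a sampling phase that leaves each pair undecided only with small probability.

Fix a rational $\eta\le1/(2n)$ and an integer $N$ within 2 of $\ln(10/3)/\eta$. Start with $W=V$ and perform $N$ independent rounds. A round picks each set $S$ with probability $\eta z_S$ and picks nothing with the remaining probability. This is possible because $\sum_Sz_S\le n$. If a set $S$ meeting $W$ is picked, then $S\cap W$ is removed as a cluster. After the last round, Lemma 3.3 clusters what is left.

Consider a pair $e$ with $x=x_e$ and $y=1-x$. The sets that meet it have total weight $1+x$, and those that contain it have total weight $1-x$. Define

$$Q=(3/10)^{1+x},\qquad R=\frac{1-x}{1+x}.$$

The pair survives the sampling phase with probability $(1-\eta(1+x))^N=Q+O(\eta)$. Given that it is decided in this phase, it lies inside a cluster with probability $R$. Its expected cost is then $c_e=1-R+\xi_eR$ for an edge and $c_e=1.5R$ for a non-edge.

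**Lemma 3.4.** *The quantity $(1-Q)c_e+Qb_e$ is at most $(1.4+\xi_e)x$ for an edge and at most $2.9y$ for a non-edge.*

*Proof.* For an edge, both sides are affine in $\xi_e$. By the definition of $\xi$, it suffices to treat $\xi_e=0$ for $x\le0.475$ and $\xi_e=1.5$ for $x\ge0.47$. We use that $Q$ decreases in $x$, and that

$$0.3^{1.47}<0.171,\qquad 0.3^{1.475}>0.16,\qquad 0.3^{1.8}<0.115 .$$

1. **Edge with $\xi_e=0$ and $x\le0.475$.** We must show
$$(1-Q)\frac{2x}{1+x}+2Q\mu(x)\le1.4x .$$
   - Let $x\le3/8$, so $\mu(x)=0$. The function $1-0.3^s$ is concave and vanishes at $s=0$. Hence $1-0.3^s\le0.7s$ for $s\ge1$. Taking $s=1+x$ gives the claim.
   - Let $3/8\le x\le0.475$. The claim is $h(x)\le0.7$ for $h(x)=\frac{1-Q}{1+x}+Q(8x-3)$. With $\lambda=\ln(10/3)<1.21$, we have
   $$h'(x)\ge-\frac{1}{(1+x)^2}+Q\bigl(8-\lambda(8x-3)\bigr)\ge-1+7\cdot0.16>0 .$$
   So $h(x)\le h(0.475)\le0.678+0.123\cdot0.171<0.7$.

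2. **Edge with $\xi_e=1.5$ and $x\ge0.47$.** We must show
$$(1-Q)(1+R/2)+Q\bigl(1.5+2\mu(x)\bigr)\le2.9x .$$
The left side increases with $Q$ and with $R$. Here $Q\le0.171$ and $R\le0.361$, so it is at most $1.236+0.342\,\mu(x)$. As $\mu(0.47)=0.3572$, this bound is below $1.359$ at $x=0.47$, where $2.9x=1.363$. The bound has slope at most $0.342\cdot5<2.9$, which proves the claim.

3. **Non-edge.** Here $R=y/(2-y)$ and $Q=0.3^{2-y}$. It suffices to show
$$1.5R+3.5\,Q\min\{1,5y\}\le2.9y .$$
   - For $y\le1/5$, the left side is at most $(1.5/1.8+17.5\cdot0.115)\,y\le2.85y$.
   - On $[1/5,1]$, the left side is convex in $y$. The inequality holds at $y=1/5$, and at $y=1$ it reads $2.55\le2.9$. □

Let $Z$ be the cost of the sampling phase plus the budgets of the pairs that survive it. Then $F(P)\le Z$. Costs and budgets are bounded by a constant, so Lemma 3.4 gives $\mathrm E[Z]\le w(z)+O(\eta n^2)$. For a suitable $\eta=\Theta(\delta/n^2)$, this is at most $w(z)+\delta$.

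It remains to derandomize the rounds. With $k$ rounds left, an undecided pair contributes exactly $(1-\pi)c_e+\pi b_e$ to the conditional expectation of $Z$, where $\pi=(1-\eta(1+x_e))^k$. We can therefore compute this expectation, and choose in each round an outcome that does not increase it. □

## 4 UNIVERSAL PARTITIONS WITHOUT A TIME LIMIT

**Theorem 4.1.** *Every graph has a $5/2$-universal partition.*

*Proof.* Let $P$ minimize $|\mathrm{cut}(P)|+1.5|\mathrm{non}(P)|$. For any coloring, Lemma 2.2 gives

$$d(col,P)\le2.5\,|\mathrm{cut}(P^*)|+1.5\,|\mathrm{non}(P^*)|+K^*\le2.5\,d^*(col).\qquad□$$

The extra weight on non-edges is needed. Take four cliques $A,B,C,D$ of size $k$, and join cyclically consecutive cliques completely. This graph has $4k^3$ induced paths on three vertices, and each vertex pair lies in at most $2k$ of them. Each such path forces a disagreement, so the single cluster $V$, of cost $2k^2$, is optimal for CC.

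Now give $A\cup B$ one color, $C\cup D$ another, and every remaining edge a color of its own. Then $d^*(col)\le2k^2$, whereas the single cluster has $6k^2-k$ disagreements.

**Theorem 4.2.** *For every $\alpha<2$ there is a graph without an $\alpha$-universal partition.*

*Proof.* Take two disjoint cliques $A$ and $B$ of size $k$ and a vertex $v$ adjacent to all their vertices. Let $P$ be any partition. Suppose that the cluster of $v$ contains $a$ vertices of $A$ and $b$ vertices of $B$, where by symmetry $a\ge b$.

Give each edge from $v$ to $A$ a color of its own, and give all other edges one further color. The partition $\{A,B\cup\{v\}\}$ shows that $d^*(col)\le k$.

In $P$, at most one edge from $v$ to $A$ is satisfied. Moreover, $k-b$ edges from $v$ to $B$ are cut, and the cluster of $v$ contains $ab\ge b$ non-edges. Hence $d(col,P)\ge2k-1$. It remains to choose $k$ large. □

## 5 THE MULTI-LABEL MODEL

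In the single-satisfy multi-label model of Klodt et al. [15], each edge has a nonempty set of accepted colors. An edge inside a cluster is satisfied if it accepts the color of that cluster. They showed that Pivot has expected ratio 3 in this model as well.

**Theorem 5.1.** *The partitions of Theorems 2.1 and 4.1 keep their ratios $2.9+\varepsilon$ and $5/2$ simultaneously for all assignments of label sets, when each cluster receives the color accepted by the largest number of its edges.*

*Proof.* We use the reduction of [15]. Fix the label sets and an optimal solution. Give each edge satisfied by this solution the color of its cluster, and give every other edge any color that it accepts. The optimum of the resulting single-label instance is at most the multi-label optimum. For every partition, the multi-label cost is at most the single-label cost. The claim now follows from universality. □

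## 6 FURTHER WORK

Three questions remain open. The first is the exact value of the best universal ratio in $[2,5/2]$. The second is whether $5/2$ can be approached in polynomial time. The third is whether a universal ratio below 3 can be reached in linear time, which would retain every feature of the theorem of Klodt et al.

## A SOLVING THE WEIGHTED CLUSTER LP

García-Soriano and Schohn [13] solve the cluster LP by approximate dual separation, and they extend their separator to bounded weights. For completeness we prove the version that we need. The distinction between clusters of small and large cost is theirs. For large cost we use exhaustive sampling in the style of Arora et al. [4].

**Lemma A.1.** *Fix $\delta\in(0,1)$. Given rational weights $w\colon E\to[1.4,2.9]$, one can compute in deterministic polynomial time a fractional cover $z$ with $w(z)\le(1+\delta)w^*+\delta$. Its encoding length is polynomial in $n$.*

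*Proof.* Let $\mathrm{cost}(S)$ be half the weight of the edges leaving $S$, plus 2.9 times the number of non-edges inside $S$. Then $w(z)=\sum_Sz_S\,\mathrm{cost}(S)$. The dual of minimizing $w(z)$ over covers is to maximize $q(V)$ over $q\in\mathbb R^V$, subject to $q(S)\le\mathrm{cost}(S)$ for all $S$.

**Separation.** Given $q$, we construct a polynomial list of sets that contains a violated constraint whenever $q(V)>(1+\delta)w^*$.

Let $f(T)=\mathrm{cost}(T)-q(T)$. If $q(V)>(1+\delta)w^*$, then some cluster $K$ of an optimal partition has $f(K)<-\delta c$, where $c=\mathrm{cost}(K)$. So it suffices to list a set $T$ with $f(T)\le f(K)+\delta c$. We try all values of $s=|K|$ and both of the cases below. We can write

$$f(T)=a\cdot\mathbf 1_T-\tfrac12\,\mathbf 1_T^{\top}A\,\mathbf 1_T+2.9\binom{|T|}{2},$$

where $a_v=\frac12\sum_{uv\in E}w_{uv}-q_v$, and $A_{uv}=w_{uv}+2.9\le6$ on edges and $A_{uv}=0$ elsewhere. As a multilinear polynomial in $\mathbf 1_T$, the function $f$ has quadratic coefficients of absolute value at most 3. With $N[u]$ denoting the closed neighborhood of $u$, we also have

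$$\sum_{u\in K}|N[u]\triangle K|\le2c.\tag{3}$$

*Case $c\le\delta s^2/12$.* By (3), some $u\in K$ has $j:=|N[u]\triangle K|\le2c/s$. Try all $u$ and $j$, and put $\ell_v=f(N[u]\triangle\{v\})-f(N[u])$. For every set $J$ of size $j$,

$$\Bigl|f(N[u]\triangle J)-f(N[u])-\sum_{v\in J}\ell_v\Bigr|\le3\binom j2 .$$

Let $J$ consist of the $j$ vertices with the smallest $\ell_v$. Then $f(N[u]\triangle J)\le f(K)+3j^2\le f(K)+\delta c$.

*Case $c>\delta s^2/12$.* We list all sets of size at most $36/\delta^2$. So we may assume $s>36/\delta^2$, which gives $1.5s\le\delta c/2$.

Let $k=\lceil168^2/\delta^4\rceil$. Draw $u_1,\dots,u_k$ independently and uniformly from $K$, and set $h=\frac sk\sum_iA\,\mathbf 1_{\{u_i\}}$. Then $\mathrm E[h]=A\mathbf 1_K$. By (3), the degrees of the vertices in $K$ sum to at most $s^2+2c$, so

$$\mathrm E\,\|h-A\mathbf 1_K\|_2^2\le36\,s\,(s^2+2c)/k .$$

Let $\|r\|_{(s)}$ be the sum of the $s$ largest absolute values of the entries of $r$, so that $\|r\|_{(s)}\le\sqrt s\,\|r\|_2$. Then some tuple $(u_1,\dots,u_k)$ satisfies

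$$\|h-A\mathbf 1_K\|_{(s)}\le\frac{6(s^2+2c)}{\sqrt k}\le\frac{84\,c}{\delta\sqrt k}\le\frac{\delta c}{2}.$$

We try all tuples in $V^k$. For each, we use linear programming to minimize

$$g(p)=a\cdot p-\tfrac12\,h\cdot p+\tfrac12\|Ap-h\|_{(s)}\qquad\text{over } p\in[0,1]^V \text{ with } \sum_vp_v=s .$$

Every feasible $p$ satisfies $|p\cdot r|\le\|r\|_{(s)}$ for all $r$. For the good tuple, the minimizer $p$ therefore has

$$a\cdot p-\tfrac12p^{\top}Ap\le g(p)\le g(\mathbf 1_K)\le a\cdot\mathbf 1_K-\tfrac12\mathbf 1_K^{\top}A\mathbf 1_K+\delta c/2 .$$

Put each $v$ into $T$ independently with probability $p_v$. Then $\mathrm E\binom{|T|}{2}\le\binom s2+\frac s2$, and so

$$\mathrm E[f(T)]\le f(K)+\delta c/2+1.45s\le f(K)+\delta c .$$

The method of conditional expectations finds a set $T$ meeting this bound.

**From separation to a cover.** For $B=\delta,2\delta,\dots$, run the ellipsoid method [14] on the dual constraints together with $q(V)\ge B$. Abandon a run if it reaches a point with $q(V)\ge B$ for which the list contains no violated constraint. The first value $B>(1+\delta)w^*$ is not abandoned, and $w^*\le3n^2$.

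The first run that is not abandoned produces polynomially many constraints that are jointly infeasible with $q(V)\ge B$. By LP duality, there is a cover supported on the corresponding sets with cost less than $B\le(1+\delta)w^*+\delta$. We return a basic optimal solution of this restricted LP. Its constraints have only 0/1 coefficients, so its encoding length is polynomial in $n$. □
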